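# The Cost of Detecting Hopf Bifurcations of Large Nonsymmetric Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many matrix-vector products a randomized method needs, in exact arithmetic and in the worst case, to decide whether a real $N\times N$ family $A_0+\theta A_1$ is stable for all $\theta\in[0,1]$. Here $\|A_0\|,\|A_1\|\le1$, and a small tolerance $\epsilon$ on the matrices is allowed. A single matrix can be tested with $O(\epsilon^{-1}\log(N/\epsilon))$ products. We prove that the cost for a family is of order $\epsilon^{-2}\log N$ when $N\ge\epsilon^{-5}$, and of order $N$ when $\epsilon^{-2}\ge N\log N$. In between, our bounds differ by a factor $O(\log^2(1/\epsilon))$. In the first range, reusing information between continuation steps thus saves at most a constant factor. In the second, forming the matrices explicitly is optimal up to a constant. The upper bounds use no transposes. The lower bounds allow them, and lose only a factor $O(\log(1/\vartheta))$ if one also allows shift-and-invert steps with relative residual $\vartheta\le\epsilon$ and shifts in the closed right half plane.

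## 1. Introduction

### 1.1. Previous work on stability computations

A steady state of $du/dt=F(u,\theta)$ loses stability when an eigenvalue of the Jacobian crosses the imaginary axis. A crossing by a nonreal pair, the linear condition for a Hopf bifurcation, is hard to detect because both the parameter and the frequency are unknown. Saad [15] developed deflated and polynomially accelerated Arnoldi methods for this application. He avoided transposed products, since differencing $F$ does not supply them. Later work includes the Lyapunov inverse iteration of Meerbergen and Spence [12], refined in [8], which seeks the critical parameter directly.

The complexity results closest to ours concern a single matrix. In the symmetric case, Lanczos' method with a random start finds the largest eigenvalue in $O(\epsilon^{-1/2}\log N)$ products [11]. Lower bounds for arbitrary adaptive methods were given by Simchowitz, El Alaoui and Recht [17] and by Braverman et al. [3]. We borrow from [17] the device of hiding a rank one matrix in Gaussian noise, and the conditioning argument of Lemma 4.2. Chen and Zhang [5] treat a nonsymmetric version of that model.

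For nonnormal matrices, Shah, Srivastava and Zeng [16] estimate the spectral radius by the power method; see also [1, §3.5]. Quantum query bounds for the stability of one matrix are given in [10]. Linear systems, with and without the transpose, are studied in [4, 7].

### 1.2. Motivation

The application requires a verdict on a whole path of Jacobians. The closing section of [15] anticipates that vectors and spectral enclosures carried over from earlier parameter values will keep the work per continuation step moderate. This is plausible when one follows a known eigenvalue. A reliable method must also notice an eigenvalue that emerges elsewhere in the spectrum, and we ask whether that work can be shared between steps.

For symmetric affine families it can: the largest eigenvalue is convex in $\theta$, so the two endpoints suffice. For nonsymmetric affine families there is also reason for hope, since $A(0)x$ and $A(1)x$ determine $A(\theta)x$ for every $\theta$. For the same reason, lower bounds for individual matrices cannot simply be added up.

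### 1.3. Overview of results

We write $\|\cdot\|$ for the 2-norm, $X^H$ for the conjugate transpose, and $c,C$ for positive absolute constants that may change from line to line. Let $\alpha(M)$ be the largest real part of an eigenvalue of $M$, and call $M$ stable if $\alpha(M)<0$. Put
$$\beta(M)=\min\{\|E\|:\ \alpha(M+E)\ge0\},$$
where $E$ may be complex. We consider families
$$A(\theta)=A_0+\theta A_1,\quad 0\le\theta\le1,\qquad A_0,A_1\in\mathbf R^{N\times N},\quad\|A_0\|,\|A_1\|\le1. \tag{1.1}$$
A family is *$\epsilon$-stable* if $\beta(A(\theta))>\epsilon$ for all $\theta$. It is *$\epsilon$-unstable* if there is a $\theta$ with $\alpha(A(\theta)+E)>0$ for all $\|E\|\le\epsilon$.

A *product* returns $A(\theta)x$ or $A(\theta)^Tx$ for a chosen $\theta$ and real $x$. Methods may be adaptive and randomized. Arithmetic is exact, and all other work and storage are free. Let $m^*(N,\epsilon)$ be the least number of products with which a method can classify every $\epsilon$-stable and every $\epsilon$-unstable family correctly with probability at least $2/3$.

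**Theorem 1.1.** *There are absolute constants $\epsilon_0,N_0$ such that, for $0<\epsilon\le\epsilon_0$ and $N\ge N_0$,*
$$c\min\Big\{N,\frac{\epsilon^{-2}}{\log(1/\epsilon)}\Big\}\le m^*(N,\epsilon)\le C\min\{N,\ \epsilon^{-2}\log(N/\epsilon)\}. \tag{1.2}$$
*If in addition $N\ge\epsilon^{-5}$, then*
$$c\,\epsilon^{-2}\log N\le m^*(N,\epsilon)\le C\,\epsilon^{-2}\log N. \tag{1.3}$$
*The upper bounds need no transposed products. The lower bounds hold even for families in which zero is never an eigenvalue, so that stability can be lost only through a nonreal pair.*

For example, at $\epsilon=(N\log N)^{-1/2}$ one matrix can be tested with $O(N^{1/2}\log^{3/2}N)$ products, whereas a family requires $cN$.

The proof has two parts.

- Section 2 gives a method that takes $O(1/\epsilon)$ steps and starts afresh at each one. Eigenvalues need not be Lipschitz in $\theta$, so an instability may fall between grid points. The method finds it by testing complex parameter values.
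- Sections 3 and 4 construct a family with about $\epsilon^{-2}$ possible resonances, one for each pair of a parameter value and a frequency. We show that, on average, a product advances the search in only a few of them.

Section 5 completes the proof and treats shift-and-invert.

## 2. A continuation method with complex parameters

### 2.1. The algorithm

Let $\epsilon\le1/2$, and define
$$h=1/\lceil4/\epsilon\rceil,\qquad\theta_j=jh,\qquad\gamma_k=4^{k-7}h,\qquad T_k=\gamma_k^{-1}\log(6\sqrt N/h).$$

**Algorithm: Complex Parameter Sweep**

For $j=0,1,\dots,1/h-1$, and for each $k\ge0$ with $\gamma_k\le3$, perform $2^{k+2}$ independent trials of the following steps.

(1) *Sample:* Draw $\zeta$ uniformly from the complex disc $|\zeta-\theta_j|\le2h$, and $g$ uniformly from the unit sphere of $\mathbf C^N$. Put $B=A(\zeta)+hI$.

(2) *Polynomial iteration:* Compute $w=p(T_kB)g$, where $p$ is the Taylor polynomial of the exponential of degree $\lceil17T_k\rceil$.

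(3) *Test:* If $\|w\|>3/h$, return $\hat\theta=\theta_j$ and stop.

If no trial stops the sweep, return "stable".

Multiplying a complex vector by $B$ takes four real products with $A(0)$ and $A(1)$.

### 2.2. Error analysis

**Proposition 2.1.** *For every family (1.1), the sweep stores $O(1)$ vectors and uses $O(\epsilon^{-1}\log(N/\epsilon))$ products per value of $j$. Any returned $\hat\theta$ satisfies $\beta(A(\hat\theta))\le\epsilon$. If $\theta_*$ is the first parameter with $\alpha(A(\theta_*))\ge0$, then with probability at least $1-e^{-2}$ the sweep returns some $\hat\theta\le\theta_*$.*

*Proof.* The cost per step is at most $C\sum_k2^kT_k\le Ch^{-1}\log(N/h)$. Since $\|B\|\le3$,
$$\|e^{T_kB}-p(T_kB)\|\le\sum_{l>17T_k}(3eT_k/l)^l\le1 .$$

Suppose $\beta(A(\theta_j))>\epsilon$. Then $\beta(B)>\epsilon-3h\ge h$, so the resolvent of $B$ has norm at most $1/h$ on the imaginary axis. Cauchy's formula on the boundary of $\{|z|\le4,\ \mathrm{Re}\,z\le0\}$ gives
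$$\|e^{tB}\|\le(8/h+4\pi)/(2\pi)\le2/h,\qquad t\ge0.$$
Hence $\|w\|\le3/h$, and $\theta_j$ is not returned.

Now let $\theta_*\in[\theta_j,\theta_j+h]$. The logarithm of the spectral radius of a holomorphic matrix function is subharmonic [20]. Applying this to $e^{A(\zeta)}$ shows that
$$v(\zeta)=\max\{\alpha(A(\zeta))+h,\,0\}$$
is subharmonic. It is also continuous, and $v(\theta_*)\ge h$.

We bound the mean of $\sqrt v$ from below, by a standard proof of the Hardy–Littlewood and Fefferman–Stein inequality [9]. Let $\zeta_0$ maximize $(h-|\zeta-\theta_*|)^4v(\zeta)$ over $\Delta=\{|\zeta-\theta_*|\le h\}$, and put $2\rho=h-|\zeta_0-\theta_*|$. Then $(2\rho)^4v(\zeta_0)\ge h^5$, and $v\le16v(\zeta_0)$ within distance $\rho$ of $\zeta_0$. The mean value inequality on that small disc gives
$$\pi\rho^2v(\zeta_0)\le4\sqrt{v(\zeta_0)}\int_\Delta\sqrt v .$$
Thus $\int_\Delta\sqrt v\ge\pi h^{5/2}/16$. Since $\Delta$ lies in the sampling disc, $\mathbf E\sqrt{v(\zeta)}\ge\sqrt h/64=2\sqrt{\gamma_0}$.

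Let $p_k=\mathbf P(v(\zeta)\ge\gamma_k)$, which vanishes when $\gamma_k>3$. From
$$\sqrt v\le\sqrt{\gamma_0}\Big(1+\sum_k2^k\,\mathbf 1_{v\ge\gamma_k}\Big)$$
we obtain $\sum_k2^kp_k\ge1$.

Suppose $v(\zeta)\ge\gamma_k$, and let $y$ be a unit left eigenvector for a rightmost eigenvalue of $B$. With probability $(1-1/(2N))^{N-1}\ge1/2$ we have $|y^Hg|^2\ge1/(2N)$, and then
$$\|w\|\ge e^{\gamma_kT_k}/\sqrt{2N}-1>3/h .$$
So the probability that no trial at step $j$ stops the sweep is at most $\exp(-\sum_k2^{k+1}p_k)\le e^{-2}$. ∎

With $A_1=0$, a single step tests one matrix at the cost quoted in the abstract.

## 3. A difficult test family

### 3.1. Resonance strips

Let $q,d$ be large integers with $d\ge\log q$, and put $n=2qd$. Index the coordinates of $\mathbf C^n$ by pairs $(p,j)$, with $0\le p<2q$ and $1\le j\le d$. Given $a_j,b_j\in[0,1)$, assign to each coordinate the frequency
$$\omega_{pj}(s)=p+a_j+sb_j,\qquad0\le s\le q-1 .$$
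For integers $0\le s<q$ and $q\le f<2q$, the *strip* $\ell=(s,f)$ is the set of coordinates with $f\le\omega_{pj}(s)<f+1$.

There are $q^2$ strips. Each contains exactly one coordinate for every $j$, hence $d$ in all. Each coordinate lies in at most $q$ strips. Let $P_\ell$ be the coordinate projector onto $\ell$, and put $\Gamma_{\ell\ell'}=|\ell\cap\ell'|/d$.

**Lemma 3.1.** *The $a_j,b_j$ can be chosen so that*
$$\|\Gamma\|_F^2\le Cq^2(\log q+q/d) \tag{3.1}$$
*and so that, if $d\ge q^3$, then for every $\eta>0$*
$$\Gamma\preceq(2+1/\eta)I+\Gamma_\eta, \tag{3.2}$$
*where $\Gamma_\eta$ is positive semidefinite with diagonal entries at most $2\eta$.*

*Proof.* Draw the $a_j,b_j$ independently and uniformly. Each entry of $\Gamma$ is then an average of $d$ independent Bernoulli variables. The matrix $\Gamma^0=\mathbf E\Gamma$ is the Gram matrix in $L^2(\mathbf R\times[0,1])$ of the indicators of the sets $\{(a,b):f\le a+sb<f+1\}$.

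For fixed $\ell=(s,f)$ and $s'$, the entries $\Gamma^0_{\ell,(s',f')}$ sum to at most 1. If $s'\ne s$, each is at most $2/|s-s'|$. Therefore $\|\Gamma^0\|_F^2\le Cq^2\log q$, and
$$\mathbf E\|\Gamma-\Gamma^0\|_F^2\le d^{-1}\sum_{\ell,\ell'}\Gamma^0_{\ell\ell'}\le q^3/d .$$
Fix a choice with $\|\Gamma-\Gamma^0\|_F^2\le q^3/d$. This gives (3.1).

For a vector $z=(z_{sf})$, let $\phi_s=\sum_fz_{sf}\mathbf 1_{[f,f+1)}$. Plancherel's theorem in the variable $a$ gives
$$z^H\Gamma^0z=\int_{\mathbf R}\int_0^1\Big|\sum_s\hat\phi_s(y)e^{2\pi iysb}\Big|^2db\,dy .$$
The part with $|y|<\eta$ defines $\Gamma_\eta$. Its diagonal is at most $2\eta$, because the transform of a unit interval's indicator has modulus at most 1.

For $|y|\ge\eta$, cover $[0,1]$ by $\lceil|y|\rceil$ periods of length $1/|y|$. The inner integral is then at most $(1+1/\eta)\sum_s|\hat\phi_s(y)|^2$. Hence $\Gamma^0\preceq(1+1/\eta)I+\Gamma_\eta$. Finally, $\|\Gamma-\Gamma^0\|\le1$ when $d\ge q^3$. ∎

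### 3.2. The family and its eigenvalues

Put $D(s)=-I+i\,\mathrm{Diag}(5+\omega_{pj}(s)/20)$ and $R=(zI-D(s))^{-1}$. Then $\|R\|\le1$ for $\mathrm{Re}\,z\ge0$. Let $G$ be an $n\times n$ matrix of independent standard complex Gaussian entries, so that $\mathbf E|G_{kl}|^2=1$.

**Lemma 3.2.** *There is an absolute constant $C_0\ge1$ such that the following event $\mathcal G$ has probability at least $0.99$: $\|G\|\le3\sqrt n$, and $\|RGR\|\le C_0\sqrt d$ for all $s\in[0,q-1]$ and $\mathrm{Re}\,z\ge0$.*

*Proof.* The bound on $\|G\|$ is standard. Let $s'$ be an integer nearest to $s$, and let $f'$ be an integer in $[0,3q]$ nearest to $y=20(\mathrm{Im}\,z-5)$. Then $|f'-\omega_{pj}(s')|\le|y-\omega_{pj}(s)|+1$. So the entries of $R$ are bounded in modulus by those of $22\Lambda$, where
$$\Lambda=\mathrm{Diag}\big((1+|f'-\omega_{pj}(s')|)^{-1}\big).$$
Thus $\|RGR\|\le22^2\|\Lambda G\Lambda\|$, with $\|\Lambda\|\le1$ and $\|\Lambda\|_F^2\le Cd$.

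Chevet's inequality and Gaussian concentration [19] give
$$\mathbf P\big(\|\Lambda G\Lambda\|>C\|\Lambda\|\|\Lambda\|_F+t\big)\le e^{-ct^2}.$$
Take $t=C\sqrt d$ and sum over the at most $4q^2$ matrices $\Lambda$. ∎

Fix the constant $\lambda=400C_0$, and put $\mu=4/(\lambda\sqrt d)$. We compare two hypotheses:
$$H_0:\ V=G,\qquad\qquad H_1:\ V=G+\lambda\sqrt d\,uu^H .$$
Under $H_1$, a strip $\ell$ is drawn uniformly, and $u$ is a uniformly distributed complex unit vector supported on it, independent of $G$. Define
$$T(s)=\begin{pmatrix}D(s)&\mu V\\ I&D(s)\end{pmatrix}.$$
Let $\tilde T(s)$ be the real matrix of order $4n$ that represents $T(s)$, padded with a diagonal block $-I$ to order $N\ge4n$. It is unitarily similar to $T\oplus\bar T\oplus(-I)$. For a suitable absolute constant $C_2\ge1$, the family
$$A(\theta)=(C_2q)^{-1}\,\tilde T((q-1)\theta) \tag{3.3}$$
satisfies (1.1) on $\mathcal G$. A product with this family requires one product with $V$ or $V^H$.

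**Proposition 3.3.** *Let $c_0=1/(500C_2)$ and $\epsilon\le c_0/q$. On $\mathcal G$, the family (3.3) is $\epsilon$-stable under $H_0$ and $\epsilon$-unstable under $H_1$. Under both hypotheses, zero is never an eigenvalue.*

*Proof.* Let $\mathrm{Re}\,z\ge0$ and $F=\mu RVR$. The system $(zI-T)x=w$ is equivalent to
$$(I-F)x_1=Rw_1+Fw_2,\qquad x_2=R(w_2+x_1). \tag{3.4}$$
Write $F=F_0+F_1$, where $F_0=\mu RGR$ has norm at most $0.01$. Under $H_0$ we have $F_1=0$, and under $H_1$ we have $F_1=4Ruu^HR$. Since $\|F\|\le5$, (3.4) shows that
$$\|(I-F)^{-1}\|\le50\quad\Longrightarrow\quad\|(zI-T)^{-1}\|<500. \tag{3.5}$$
This proves the claim under $H_0$.

Under $H_1$, if $\mathrm{Im}\,z\le0$, then $\|R\|\le1/5$ and (3.5) again applies. This excludes the eigenvalue zero. It also bounds the resolvent of $\bar T$ in the first quadrant.

Let $\ell=(s,f)$ be the chosen strip, and work at this value of $s$. Put $z=1+i(5+f/20)+2\zeta$ with $|\zeta|\le1/4$. Then
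$$\mathrm{tr}\,F_1=\sum_{k\in\ell}\frac{|u_k|^2}{(1+\zeta-i\eta_k)^2},\qquad0\le\eta_k<1/40 .$$
This differs from $(1+\zeta)^{-2}$ by at most $2(4/3)^3/40<0.12$. On the circle $|\zeta|=1/4$,
$$|1-(1+\zeta)^{-2}|=\frac{|\zeta|\,|2+\zeta|}{|1+\zeta|^2}\ge0.28 .$$
By Rouché's theorem, $\det(I-F_1)=1-\mathrm{tr}\,F_1$ has a zero inside the circle. So $\tilde T$ has an eigenvalue there when $G$ is replaced by 0.

On the circle, $\|(I-F_1)^{-1}\|\le1+4/0.16=26$. Hence (3.5) applies there with $G$ replaced by $tG$, for all $0\le t\le1$. No eigenvalue crosses the circle while $t$ increases to 1, nor while a perturbation of norm at most $1/500$ is then added to $\tilde T$. The disc lies in $\mathrm{Re}\,z\ge1/2$, and the result follows by scaling. ∎

## 4. Analysis of an arbitrary adaptive method

**Theorem 4.1.** *Let $q,d$ exceed a suitable absolute constant. No method using $m$ products with $V$ and $V^H$ identifies the hypothesis with probability at least $0.65$ under both $H_0$ and $H_1$, if either*

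*(A) $m\le c\min\{q^2/\log q,\ qd\}$, or*

*(B) $d\ge q^4$ and $m\le cq^2\log d$.*

### 4.1. Three lemmas

**Lemma 4.2.** *A method using $m<n$ products with $V$ and $V^H$ can be simulated by one that adaptively chooses unit vectors $x_1,\dots,x_m$, with $X=[x_1,\dots,x_m]$ satisfying $\|X\|^2\le2$, and observes*
$$y_k=g_k\ \text{ under }H_0,\qquad y_k=g_k+\lambda\sqrt d\,uu^Hx_k\ \text{ under }H_1,$$
*where the $g_k$ are independent standard complex Gaussian vectors.*

*Proof.* We may assume that the vectors multiplied by $V$ are orthonormal, and likewise those multiplied by $V^H$. This gives $\|X\|^2\le2$.

Let $\Pi$ and $\Pi'$ project onto the orthogonal complements of the previous queries to $V$ and $V^H$ respectively. Given $u$ and the past, the block $\Pi'G\Pi$ is standard Gaussian. This follows by induction, since each query exposes one row or column of that block in a basis determined by the past.

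For a new query $Vx_k$, the component $(I-\Pi')Vx_k$ is already known, and $\Pi'Vx_k$ has the same conditional law as $\Pi'y_k$. Queries to $V^H$ are treated in the same way, because $uu^H$ is Hermitian. ∎

The next lemma is a variant of Carleman's resolvent inequality.

**Lemma 4.3.** *Let $Z=Z_1+Z_2$ be nilpotent, with $\|Z_1\|\le1/4$, $\|Z_2\|\le b$ and $\mathrm{rank}\,Z_2\le\kappa$. Then $\|(I-Z)^{-1}\|\le\frac43(1+4b)^{3\kappa}$.*

*Proof.* For $|z|\le2$, write $I-zZ=(I-zZ_1)(I-S(z))$, where $S(z)=z(I-zZ_1)^{-1}Z_2$ has rank at most $\kappa$ and norm at most $4b$.

The function $\psi(z)=\det(I-S(z))$ has no zeros, since $Z$ is nilpotent. Also $\psi(0)=1$ and $|\psi|\le(1+4b)^\kappa$. Harnack's inequality, applied to $\kappa\log(1+4b)-\log|\psi|$, gives $|\psi(1)|\ge(1+4b)^{-2\kappa}$.

At most $\kappa$ singular values of $I-S(1)$ exceed 1, and none exceeds $1+4b$. The smallest is therefore at least $(1+4b)^{-3\kappa}$. ∎

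**Lemma 4.4.** *Let $Q$ be Hermitian of order $d$, with all eigenvalues at most $a$ and at least $d-r$ eigenvalues no smaller than $-b$. Suppose $a,b\ge0$ and $a+b+r/d<1$. If $u$ has density proportional to $\exp(d\,u^HQu)$ on the unit sphere of $\mathbf C^d$, then*
$$d\,\|\mathbf E\,uu^H\|\le(1-a-b-r/d)^{-1}.$$

*Proof.* Take $Q=\mathrm{Diag}(\nu_k)$ and put $p_k=|u_k|^2$. Then $\mathbf E\,uu^H=\mathrm{Diag}(\mathbf Ep_k)$, and $(p_k)$ has density proportional to $\exp(d\sum\nu_kp_k)$ on the simplex. Apply $\partial_k-\partial_l$ to $p_kp_l$ times this density, and integrate. The boundary terms vanish, so
$$\mathbf E\,[\,p_l-p_k+d(\nu_k-\nu_l)p_kp_l\,]=0 .$$
Summing over $d-r$ indices $l$ with $\nu_l\ge-b$ gives $(d-r)\mathbf Ep_k\le1+d(a+b)\mathbf Ep_k$. ∎

### 4.2. The information gained about one strip

In this subsection probabilities refer to $H_0$, and the strip $\ell$ is fixed. We identify the range of $P_\ell$ with $\mathbf C^d$.

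It is convenient to reveal each observation gradually. Write $y_k=W_k-W_{k-1}$, where $W$ is a standard complex Brownian motion in $\mathbf C^n$. Put $B_t=P_\ell W_t/\sqrt d$, and $\xi_t=P_\ell x_k$ for $k-1<t\le k$. Define
$$K_t=\int_0^t\mathrm dB\,\xi^H,\qquad M_t=\int_0^t\xi\xi^H\,\mathrm dt',\qquad Q_t=\lambda(K_t+K_t^H)-\lambda^2M_t .$$
Note that $M_t\preceq2I$. By the formula for a Gaussian density, the likelihood ratio of the observations under $H_1$ given $\ell$, relative to $H_0$, is $L_m$, where
$$L_t=\int\exp(d\,u^HQ_tu)\,\mathrm du \tag{4.1}$$
and $\mathrm du$ is the uniform probability measure on the sphere.

**Lemma 4.5.** *Let $0<\delta\le1/2$ and $r=\lfloor\delta^2d\rfloor\ge1$. Let $\mathcal T$ be the event $\mathrm{tr}\,M_m\le\delta^4d$. There is an event $\mathcal R\subset\mathcal T$, with $\mathbf P(\mathcal T\setminus\mathcal R)\le Ce^{-\delta^2d}$, on which the following hold for all $t\le m$:*

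*(a) $\|K_t^HK_t-M_t\|\le C\delta$;*

*(b) $\|K_t-K_t^0\|\le C\delta$ for some nilpotent matrix $K_t^0$ of rank at most $r$;*

*(c) any $r$ rows of $K_t$ form a matrix of norm at most $C\sqrt\delta$.*

*Proof.* Replace $\xi_k$ by zero from the first step at which $\mathrm{tr}\,M_k$ would exceed $\delta^4d$. This rule depends only on the past and changes nothing on $\mathcal T$.

*Splitting the queries.* We construct increasing subspaces $\mathcal H_k$, starting from $\{0\}$. At step $k$, as long as some unit vector $e$ orthogonal to the current subspace satisfies $e^HM_ke>\delta^2$, append it. The trace bound shows that at most $r$ vectors $e_1,e_2,\dots$ are ever appended. Let $E$ be the $d\times r$ matrix of these vectors, completed by zero columns.

Next we write $\xi_k=h_k+l_k$, using only information available before $y_k$, so that
$$h_k\in\mathcal H_k,\qquad\|[l_1,\dots,l_k]\|\le\delta .$$
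Parrott's theorem [13] states that a missing corner of a $2\times2$ block matrix can be filled so that the norm of the matrix equals the larger of the norms of its complete block row and complete block column. Here the missing corner is the $\mathcal H_k$ component of $l_k$. The complete column is $[l_1,\dots,l_{k-1}]$. The complete row is the projection of $[\xi_1,\dots,\xi_k]$ onto $\mathcal H_k^\perp$. Both have norm at most $\delta$.

Write $h_k=E\phi_k$, where the $j$th component $\phi_k^{(j)}$ is zero until $e_j$ has been appended. Extend $h,l,\phi$ to step functions of time, and put $J_t=\int_0^t\mathrm dB\,\phi^H$. Then
$$\int_0^m\phi\phi^H\preceq(\sqrt2+\delta)^2I\preceq4I,\qquad K_t=J_tE^H+\int_0^t\mathrm dB\,l^H .$$

*Probabilistic tools.* We use three standard facts [14, 19].

- If $\psi$ is scalar and predictable, then $\int_0^t\psi\,\mathrm dB$ is a copy of $B$ evaluated at time $\int_0^t|\psi|^2$. Moreover,
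$$\mathbf P\Big(\sup_{t\le4}\big|\|B_t\|^2-t\big|>y\Big)\le2e^{-cd\min(y,y^2)}.$$
- If $v$ is a predictable vector with $\int_0^m\|v\|^2\le4$, then $\mathbf P(\sup_t|\int_0^tv^H\mathrm dB|>y)\le4e^{-cdy^2}$.
- The unit sphere of $\mathbf C^k$ has a $1/4$-net of size at most $9^{2k}$. Such nets determine norms of matrices and of Hermitian forms within a factor 2.

Each union bound below fails with probability at most $Ce^{-\delta^2d}$, and each holds uniformly in $t$.

*Proof of (a).* Apply the first fact, with Brownian scaling, to $\psi=l^Ha$ for $a$ in a net of $\mathbf C^d$. This gives $\|K_t-J_tE^H\|\le C\delta$. Apply it to $\psi=\phi^Ha$ for $a$ in a net of $\mathbf C^r$, with $y=C\delta$. This gives $\|J_t^HJ_t-\int_0^t\phi\phi^H\|\le C\delta$. Since $\|\int_0^thh^H-M_t\|\le C\delta$, (a) follows.

*Proof of (b).* Let $U_t$ be the upper triangular part of $E^HJ_t$, including the diagonal. For fixed unit vectors $a,b\in\mathbf C^r$,
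$$b^HU_ta=\int_0^tv^H\mathrm dB,\qquad v=\sum_ib_i\Big(\sum_{j\ge i}\bar a_j\phi^{(j)}\Big)e_i .$$
The coefficient of $e_i$ vanishes until $e_i$ has been chosen, so $v$ is predictable. Orthonormality of the $e_i$ gives $\int_0^m\|v\|^2\le4$. The second fact and a pair of nets yield $\|U_t\|\le C\delta$.

Put $K_t^0=(J_t-EU_t)E^H$. This matrix is nilpotent, because $E^H(J_t-EU_t)=E^HJ_t-U_t$ is strictly lower triangular.

*Proof of (c).* Apply the second fact to $b^HJ_ta$ with $y=C\sqrt\delta$, where now $b\in\mathbf C^d$ is supported on $r$ coordinates. The union bound has at most $\binom dr9^{4r}\le e^{C\delta d}$ terms. This proves (c) for $J_t$, and hence for $K_t$. ∎

Put $\tau=1/(8\lambda^2)$. Let $\mathcal S(\kappa)$ be the event that, for every integer $k\le m$, the matrix $X^HK_k$ has at most $\kappa$ singular values above $\tau$. Informally, $\kappa$ counts the directions in which answers on the strip have been fed back into queries.

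**Proposition 4.6.** *There is an absolute constant $C_1$, which may be taken as large as we wish, with the following property. Let $\kappa\ge0$ be an integer, let $\delta=C_1^{-\kappa-1}$, and suppose $\delta^2d\ge C_1$. Then*
$$\mathbf P(\mathcal T\setminus\mathcal R)\le0.01,\qquad\mathbf P\big(\mathcal R\cap\mathcal S(\kappa)\cap\{L_m<0.9\}\big)\le0.01 .$$

*Proof.* The first bound follows from Lemma 4.5. For the second, work on $\mathcal R\cap\mathcal S(\kappa)$. There $\|K_t\|,\|K_t^0\|\le2$.

Let $k\le t\le k+1$. Let $a$ be a unit vector orthogonal to $\xi_{k+1}$ and to the first $\kappa$ right singular vectors of $X^HK_k$. Then $K_ta=K_ka$, and (a) gives
$$\|K_t^2a\|^2\le\|X^HK_ka\|^2+C\delta\le\tau^2+C\delta .$$
By (b), the nilpotent matrix $Z=\lambda^2(K_t^0)^2$ has norm at most $1/4$ on a subspace of codimension at most $\kappa+1$. Lemma 4.3 and the identity $(I-\lambda K_t^0)^{-1}=(I+\lambda K_t^0)(I-Z)^{-1}$ give
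$$\|(I-\lambda K_t^0)^{-1}\|^2\le\rho:=C^{\kappa+1},$$
with $C$ independent of $C_1$. Now
$$I-Q_t=(I-\lambda K_t)^H(I-\lambda K_t)+\lambda^2(M_t-K_t^HK_t),$$
so all eigenvalues of $Q_t$ are at most $1-1/\rho+C\delta$.

For unit $v\in\ker K_t^0$, (a) and (b) give $|v^HQ_tv|\le C\delta$. Thus at least $d-r$ eigenvalues of $Q_t$ are no smaller than $-C\delta$. Let $\Sigma_t$ be the mean of $uu^H$ under the normalized integrand of (4.1). For $C_1$ large, Lemma 4.4 gives $\|\Sigma_t\|\le2\rho/d$.

For fixed $u$, the integrand of (4.1) is an exponential martingale. Averaging over $u$ and applying Itô's formula gives, on the whole probability space,
$$\log L_t=\Psi_t-\tfrac12\langle\Psi\rangle_t,\qquad\Psi_t=2\lambda\sqrt d\ \mathrm{Re}\int_0^t(\Sigma\xi)^H\mathrm dW .$$
On $\mathcal R\cap\mathcal S(\kappa)$, the quadratic variation satisfies
$$\langle\Psi\rangle_m=2\lambda^2d\int_0^m\|\Sigma\xi\|^2\le8\lambda^2\rho^2\delta^4<10^{-4}.$$
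Stop $\Psi$ when its quadratic variation reaches $10^{-4}$. Chebyshev's inequality then gives $\mathbf P(\langle\Psi\rangle_m<10^{-4},\ \Psi_m\le-0.1)\le0.01$. Since $e^{-0.1001}>0.9$, the result follows. ∎

### 4.3. Sharing the products among the strips

*Proof of Theorem 4.1.* We may take $m$ to be the largest integer allowed. Work under $H_0$, draw $\ell$ uniformly and independently of everything else, and mark the events of Section 4.2 with the subscript $\ell$.

Each coordinate lies in at most $q$ strips, so the average of $\mathrm{tr}\,M_m$ over strips is at most $m/q$. Hence $\mathbf P(\mathcal T_\ell^c)\le0.01$, provided that
$$m\le\delta^4qd/100. \tag{4.2}$$
In each case we choose $\kappa$, and hence $\delta$, so that (4.2) holds, $\delta^2d\ge C_1$, and
$$\mathbf P\big(\mathcal R_\ell\setminus\mathcal S_\ell(\kappa)\big)\le0.02. \tag{4.3}$$

*Case (A).* Take $\kappa=0$. Then $\delta$ is a constant, and the first two requirements hold for small $c$ and large $d$. The count below combines Córdoba's overlap argument for tubes [6] with a rank argument of the kind used for design matrices [2].

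Let $\mathcal B$ be the set of strips for which $\mathcal R_\ell$ holds and $\mathcal S_\ell(0)$ fails. For each such strip, choose $k$ and a unit vector $a$ with $\|X^HK_ka\|>\tau$. Let $w_\ell$ be $K_ka$ with its $r$ largest entries replaced by zero.

By (c), $\|X^Hw_\ell\|\ge\tau/2$. The entries of $w_\ell$ are supported on $\ell$ and have modulus at most $2/\sqrt r$. Therefore $|w_\ell^Hw_{\ell'}|\le(4d/r)\Gamma_{\ell\ell'}\le C\Gamma_{\ell\ell'}$, and
$$\frac{\tau^2}4|\mathcal B|\le\mathrm{tr}\Big(XX^H\sum_{\ell\in\mathcal B}w_\ell w_\ell^H\Big)\le\|XX^H\|_F\Big\|\sum_{\ell\in\mathcal B}w_\ell w_\ell^H\Big\|_F\le C\sqrt m\,\|\Gamma\|_F .$$
By (3.1), $|\mathcal B|/q^2\le C\sqrt{m(\log q+q/d)}\,/q\le0.01$ for small $c$. This proves (4.3).

*Case (B).* Put $Y=[y_1,\dots,y_m]$ and $Z_\ell=P_\ell Y/\sqrt d$. Let $Z$ be the $n\times mq^2$ matrix with column blocks $Z_\ell$. Its rows are independent, and $\mathbf EZ^HZ=\Gamma\otimes I_m$. Except with probability $ne^{-m/4}$, every row of $Y$ has squared norm at most $2m$. Then every row of $Z$ has squared norm at most $2mq/d$.

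We use the matrix Chernoff inequality [18] in the following form. If independent positive semidefinite matrices of order $k$ have norms at most $b$, and their expectations sum to at most $I$, then their sum has norm above 3 with probability at most $ke^{-1/b}$.

Apply this to the outer products of the rows of $Z((\Gamma+I)^{-1/2}\otimes I_m)$, replacing by zero those rows that violate the norm bound. We obtain
$$Z^HZ\preceq3(\Gamma+I)\otimes I_m \tag{4.4}$$
except with probability $ne^{-m/4}+mq^2e^{-d/(2mq)}$. This is at most $0.01$, since $d\ge q^4$ and $q$ is large.

Take $\eta=\tau^2/96$. By (3.2) and (4.4), there is a matrix $\Theta$ of norm at most 1 with
$$Z=\Theta\begin{pmatrix}(9+3/\eta)^{1/2}I\\(3\Gamma_\eta)^{1/2}\otimes I_m\end{pmatrix}.$$
The two block rows give a splitting $Z=Z'+Z''$, with $\|Z'\|\le C$ and $\|Z''_\ell\|\le\sqrt{6\eta}=\tau/4$ for every $\ell$.

For the strip $\ell$, the matrix $K_k$ equals $Z_\ell$ multiplied on the right by a matrix of norm at most $\sqrt2$. Hence the singular values satisfy
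$$\sigma_i(X^HK_k)\le\sqrt2\,\sigma_i(X^HZ'_\ell)+\tau/2 .$$
For every $k$, at most $8\tau^{-2}\|X^HZ'_\ell\|_F^2$ of them exceed $\tau$. But
$$\sum_\ell\|X^HZ'_\ell\|_F^2=\|X^HZ'\|_F^2\le m\|Z'\|^2\le Cm .$$
Markov's inequality over the $q^2$ strips proves (4.3) with $\kappa=\lceil Cm/q^2\rceil$. For small $c$ and large $d$, we then have $\delta=C_1^{-\kappa-1}\ge d^{-1/8}$. Since $m/(qd)\le d^{-3/4}\log d$, the other two requirements hold as well.

*Conclusion.* In both cases, Proposition 4.6 gives $L_m\ge0.9$ with probability at least $0.95$. Let $\mathcal A$ be the event that the method answers $H_0$. Then
$$\mathbf P_{H_1}(\mathcal A)=\mathbf E_\ell\,\mathbf E_{H_0}[L_m\mathbf 1_{\mathcal A}]\ge0.9\,\big(\mathbf P_{H_0}(\mathcal A)-0.05\big).$$
If $\mathbf P_{H_0}(\mathcal A)\ge0.65$, the method errs under $H_1$ with probability at least $0.54$. ∎

## 5. Consequences for stability computations

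### 5.1. Proof of Theorem 1.1

The matrices $A_0,A_1$ can be formed with $2N$ products. Together with Proposition 2.1, this gives the upper bounds.

Suppose $8qd\le N$ and $q\le c_0/\epsilon$. By Lemma 3.2 and Proposition 3.3, a method that classifies families identifies $H_0$ and $H_1$ with probability at least $2/3-0.01>0.65$. We apply Theorem 4.1 with $d=\lfloor N/(8q)\rfloor$.

For (1.2), take $q=\lfloor\min\{c_0/\epsilon,\sqrt{N\log N}\}\rfloor$. Then $q$ and $d$ are large, $d\ge\log q$, and case (A) gives the bound.

For (1.3), take $q=\lfloor c_0/\epsilon\rfloor$. The assumption $N\ge\epsilon^{-5}$ gives $d\ge q^4$ and $\log d\ge c\log N$, so case (B) applies. ∎

### 5.2. Shift and invert

A *solve with tolerance $\vartheta$* takes $\theta\in[0,1]$, a complex vector $w$, and a shift $\sigma$ with $\mathrm{Re}\,\sigma\ge0$. It returns some $x$ with
$$\|w-(\sigma I-A(\theta))x\|\le\vartheta\|w\|,$$
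or correctly reports that the matrix is singular. Transposed solves are also allowed, and $\theta$ and $\sigma$ may change at every call. A method must succeed for every solver that meets this specification.

**Proposition 5.1.** *Let $0<\vartheta\le\epsilon$. Under the assumptions of Theorem 1.1, its lower bounds, divided by $C\log(1/\vartheta)$, hold for the total number of products and solves. In particular, if $N\ge\epsilon^{-5}$ and $\vartheta=N^{-b}$ with $b\ge1$, then at least $c\,\epsilon^{-2}/b$ operations are needed.*

*Proof.* For the family (3.3), a solve reduces to two systems of the form (3.4), or their adjoints, with $\mathrm{Re}\,z\ge0$. Put $\tilde w=Rw_1+Fw_2$, and try
$$x_1=\sum_{j<k}F^j\tilde w,\qquad x_2=R(w_2+x_1).$$
The only nonzero block of the residual is $\mu VRF^{k-1}\tilde w$. Under $H_0$, on $\mathcal G$, its norm is at most $Cq\,100^{-k}\|w\|$. Since $q\le1/\vartheta$, some $k\le C\log(1/\vartheta)$ meets the tolerance. The candidate and its residual cost $O(k)$ products with $V$. Adjoint systems are handled in the same way with $V^H$.

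Run the given method with these candidates, and answer $H_1$ at once if one of them misses the tolerance. Under $H_0$, on $\mathcal G$, this never happens.

Under $H_1$, consider the valid solver that returns the candidate when it is acceptable, and otherwise returns the exact solution or reports singularity. Our test errs only if the method errs with that solver. The test is therefore right with probability at least $0.65$ under both hypotheses, and Theorem 4.1 applies. ∎

## 6. Summary and Conclusion

For $N\ge\epsilon^{-5}$, an affine family can be tested by $O(1/\epsilon)$ unrelated computations of $O(\epsilon^{-1}\log N)$ products each. No method based on products improves on this by more than a constant factor in the worst case, whatever deflation, polynomial acceleration or recycling it uses. When $\epsilon^{-2}\ge N\log N$, no such method improves by more than a constant factor on forming the matrices.

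These are worst-case statements, and they are compatible with the savings anticipated in [15] for an isolated eigenvalue that is already being followed. The sweep of Section 2 has large constants, and we have not analyzed its rounding errors.

Two questions remain. Between the two sharp ranges, our bounds differ by a factor $O(\log^2(1/\epsilon))$. Also, Proposition 5.1 does not cover exact solves or shifts in the open left half plane.
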